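# Identifiability of smooth plane curves under errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points on an unknown plane curve are observed with independent errors in the two coordinates. The distribution of the points along the curve and the distributions of both errors are unknown. We determine exactly when two such models, whose curves are not both straight, produce the same observations. Each curve is assumed smooth, connected, and either straight or aperiodic, with finitely many axis-parallel tangents and nondegenerate ends. The points have a smooth positive density satisfying a bounded variation condition, and the characteristic functions of the errors have no real zeros. No moment or tail condition is imposed. The exceptions form four explicit families. One of them is infinite-dimensional, which shows that the list of exceptions in the identification theorem of Schennach and Hu is incomplete. Within this class, an algebraic curve other than a line is always determined up to translation. For centered errors, its position can be lost only through an exponential error component or, for a hyperbola with axis-parallel asymptotes, a gamma component.

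## 1. Introduction

In curve fitting one observes independent copies of
$$
d=\bar d+\varepsilon,\qquad \varepsilon=(\varepsilon_1,\varepsilon_2), \tag{1}
$$
where the true point $\bar d$ lies on an unknown curve $C\subset\mathbb R^2$, and $\bar d,\varepsilon_1,\varepsilon_2$ are independent.

If $C$ is algebraic and the errors are Gaussian, with covariance known up to a factor, adjusted least squares estimates $C$ consistently [1, 2]. See [3] for general algebraic sets. Usevich and Markovsky [1] also ran this method with uniform errors. It appeared to converge for a figure-eight curve, and they proposed its use outside the Gaussian model. This raises a question that precedes the choice of an estimator. If the error distributions are unknown, does the distribution of $d$ determine the curve?

For straight lines, Reiersøl [4] showed that the slope is determined unless the true points are Gaussian and one error has a Gaussian component. For graphs $y=g(x)$, the standard reference is Schennach and Hu [5]. Their theorem states that, under smoothness conditions and nonvanishing of characteristic functions, $g$ is determined unless it has the form $c_0+c_1\log(e^{kx}+c_2)$. Gassiat, Le Corff and Lehéricy [6] proved identifiability for arbitrary independent errors when $\bar d$ has tails strictly lighter than Gaussian and satisfies a dependence condition. Their result has been applied to spheres and to other supports [7, 8].

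The following example shows that the list in [5] is incomplete, even for conics.

**Example 1.** Let $g(x)=\sqrt{1+x^2}-2x$, whose graph is a branch of a hyperbola. Let $d=(x,y)$ have the density
$$
f(x,y)=c\,e^{-2x-y}\,\mathbf 1\{y>g(x)\}.
$$
Then $y-g(x)$ is exponential with mean $1$ and independent of $x$. Since $g$ is decreasing, $y>g(x)$ is equivalent to $x>g^{-1}(y)$. Hence $x-g^{-1}(y)$ is exponential with mean $1/2$ and independent of $y$. Centering the errors gives two models (1) with the same distribution of $d$ and with the different curves
$$
y=\sqrt{1+x^2}-2x+1,\qquad y=\sqrt{1+(x-\tfrac12)^2}-2x+1 .
$$
Both curves are analytic, with slope between $-3$ and $-1$. The true abscissas have bounded analytic densities on $\mathbb R$ and analytic characteristic functions. Adding a common Gaussian error makes the error densities analytic and positive, and their characteristic functions have no zeros.

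**Contribution of the paper.** We find all exceptions within the class of smooth connected curves and smooth designs described in Assumptions 1 and 2. They form four families (Theorem 1). In two families the competing curves are translates of each other. In the other two, each curve is straight or transcendental. It follows that every nonlinear algebraic curve in the class has an identifiable shape, however heavy the tails of the true points or of the errors.

The plan of reducing to two models with one error-free coordinate each, and then solving a differential equation, is that of [5]. For such pairs with smooth positive densities, the problem is the reversibility of additive noise models [9, 10]. Our families L and G occur in the list of Zhang and Hyvärinen [10]. After a change of variables they are also among the densities with beta and gamma conditionals in [11]. The new steps are a growth estimate that justifies the reduction, and the analysis of the singular solutions, which gives the other two families.

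Section 2 fixes the model and defines the exceptional families, and Section 3 states the results. Section 4 reduces the problem to a functional equation for two distributions on the line, which Section 5 solves. Section 6 treats algebraic curves and gives further examples.

## 2. Main notation and background

### 2.1. Curves and designs

A *curve* $C$ is the image of a $C^\infty$ unit-speed map from an open interval or a circle into $\mathbb R^2$, injective outside a finite set of parameter values. An *arc* is the image of a nonempty open subinterval. The curve is *straight* if it lies on a line. It is *aperiodic* if no nonzero translation maps an arc of $C$ into $C$. An aperiodic curve has no straight arc. The *design* $\mu$ is the distribution of $\bar d$.

**Assumption 1.**

1. The curve is straight or aperiodic, and its tangent is parallel to an axis at only finitely many points.
2. Its finite end points, if any, are distinct and do not lie on $C$. If $C$ has horizontal tangent lines, at least one of them is not an asymptote. The same holds for vertical tangent lines.
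3. The design has a positive $C^\infty$ density $p$ with respect to arc length, and $\int_C(|p'|+p|\kappa|)<\infty$, where $\kappa$ is the curvature.

Removing the points with axis-parallel tangent cuts $C$ into finitely many *branches*. Each branch is the graph $x=h_j(y)$ of a smooth strictly monotone function on an open interval. On it, $\mu$ has the form $\rho_j(y)\,dy$ with $\rho_j$ smooth and positive. We call the end points of these intervals *special heights*. By aperiodicity, $h_j-h_k$ is not constant on any interval if $j\ne k$. Thus
$$
h_j'\ne h_k'\quad\text{on a dense open subset of their common domain.} \tag{2}
$$
*Special abscissas* are defined by exchanging the axes.

**Note 1.** Let $C$ lie on an irreducible algebraic curve of degree at least two. A nonzero translation mapping an arc into $C$ would preserve the algebraic curve, which would then contain a line. So $C$ is aperiodic. By Bézout's theorem, it has finitely many axis-parallel tangents and finite total curvature. Condition 1 is therefore automatic, and the integral in condition 3 is finite whenever $p$ has bounded variation. Condition 2 holds for ellipses, single branches of hyperbolas, polynomial graphs and the figure-eight curve $x^4=x^2-y^2$.

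**Note 2.** Aperiodicity cannot simply be dropped. For $y=\sin x$, an independent random multiple of $2\pi$ can be moved between the true abscissa and $\varepsilon_1$.

### 2.2. Errors and identifiability

**Assumption 2.** The characteristic functions $e_1,e_2$ of $\varepsilon_1,\varepsilon_2$ have no real zeros.

A model $(\mu,\varepsilon)$ is *admissible* if it satisfies Assumptions 1 and 2. Two models are *equivalent* if they give the same distribution of $d$. A *shift* adds a constant vector to $\bar d$ and subtracts it from $\varepsilon$. An admissible model is *identifiable* if every equivalent admissible model is a shift of it. Requiring errors with mean zero removes the freedom to shift.

We mark a second model by a tilde and write $\varphi(s,t)=\int e^{i(sx+ty)}\,d\mu$. Equivalence means that
$$
a(s)\,\varphi(s,t)=b(t)\,\tilde\varphi(s,t),\qquad a=e_1/\tilde e_1,\quad b=\tilde e_2/e_2. \tag{3}
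$$
The functions $a,b$ are continuous, have no zeros, and equal $1$ at the origin.

**Note 3.** The proofs use Assumption 2 only to obtain such functions $a,b$. Suppose instead that the characteristic functions of the errors have nowhere dense zero sets, as for uniform errors. Suppose also that neither $\varphi$ nor $\tilde\varphi$ vanishes identically on an axis-parallel line. Near any $s_0$, we then have $a=b(t_0)\tilde\varphi(\cdot,t_0)/\varphi(\cdot,t_0)$ for a suitable $t_0$. So $a$ extends continuously, as do $1/a$, $b$ and $1/b$. Theorem 1 therefore holds in this setting too.

### 2.3. Exceptional densities

An open set $\Omega$ is a *corner region* with edge $\Gamma$ if $\Gamma$ is a curve without axis-parallel tangents and
$$
\Omega=\Gamma+(U\times\{0\})=\Gamma+(\{0\}\times V),
$$
where each of $U,V$ is $(0,\infty)$ or $(-\infty,0)$. Put
$$
K(x,y)=c_0+c_1\xi(x)+c_2\eta(y)+c_3\xi(x)\eta(y), \tag{4}
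$$
where $\xi(x)$ is $x$ or $e^{kx}$, and $\eta(y)$ is $y$ or $e^{ly}$. All constants are real, and $k,l\neq0$.

**Definition 1.** A probability density $f$ is *exceptional* if it has one of the forms in Table 1. In types L and G, both $\xi$ and $\eta$ are exponentials.

**Table 1.** Exceptional densities. The last column is explained below.

| Type | $f(x,y)$ | Set where $f>0$ | $A(u)$, up to a factor |
|---|---|---|---|
| E | $c\,e^{\alpha x+\beta y}$ | any corner region | $e^{\alpha u}$ on $U$ |
| P | $e^{\alpha x+\beta y}K^\nu$, with $\nu>-1$, $\nu\ne0$ | a corner region on which $K>0$, with $K=0$ on $\Gamma$ | $e^{\alpha u}\lvert u\rvert^\nu$ or $e^{\alpha u}\lvert e^{ku}-1\rvert^\nu$ on $U$ |
| L | $e^{\alpha x+\beta y}K^\nu$, with $\nu<0$, $K>0$ | $\mathbb R^2$ | $e^{\alpha u}(1+e^{ku})^\nu$ |
| G | $e^{\alpha x+\beta y-K}$ | $\mathbb R^2$ | $\exp(\alpha u-e^{ku})$ |

Every exceptional density factors in two ways,
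$$
f(x,y)=\rho(y)\,A(x-h(y))=\sigma(x)\,B(y-g(x)), \tag{5}
$$
where $\rho,\sigma,A,B$ are probability densities. In types E and P, take $x=h(y)$ to be the edge $\Gamma$. In types L and G, write $K=K_0(y)+K_1(y)e^{kx}$. Take $e^{-kh}=K_1/K_0$ in type L and $e^{-kh}=K_1$ in type G. These functions are positive because $f$ is positive and integrable. Substitution gives the first factorization, with $A$ as in the table. The second is symmetric.

For $(x,y)$ with density $f$, let $\mu_f$ be the distribution of $(h(y),y)$, and let $\tilde\mu_f$ be that of $(x,g(x))$. By (5), adding a horizontal error with density $A$ to $\mu_f$ gives $f$. So does adding a vertical error with density $B$ to $\tilde\mu_f$.

## 3. Summary of results

**Theorem 1.** *Let $(\mu,\varepsilon)$ and $(\tilde\mu,\tilde\varepsilon)$ be admissible models whose curves are not both straight. They are equivalent if and only if, after shifting and possibly exchanging them, one of the following holds.*

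1. *The designs and the error distributions coincide.*
2. *For some exceptional density $f$,*
$$
\mu=\mu_f,\qquad \tilde\mu=\tilde\mu_f,\qquad
\operatorname{law}(\varepsilon_1)=\operatorname{law}(\tilde\varepsilon_1)*A,\qquad
\operatorname{law}(\tilde\varepsilon_2)=\operatorname{law}(\varepsilon_2)*B .
$$

The conditions are sufficient, since in case 2 both models give $f*\operatorname{law}(\tilde\varepsilon_1,\varepsilon_2)$. Necessity is proved in Sections 4 and 5. Two straight curves are the subject of [4].

**Corollary 1.** *An admissible model whose curve is not straight is identifiable in each of the following cases:*

1. *the curve has a horizontal or a vertical tangent;*
2. *the curve has a finite end point;*
3. *both errors have finite exponential moments of all orders.*

**Corollary 2.** *Let the curve $C$ of an admissible model lie on an algebraic curve and not be straight. Then the curve of every equivalent admissible model is a translate of $C$. The model is identifiable unless it arises in Theorem 1 from type E, or from type P with $\xi=x$ and $\eta=y$. In the latter case, $C$ is a branch of a hyperbola with axis-parallel asymptotes, and $A,B$ are gamma densities, possibly reflected.*

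## 4. Reduction to a functional equation

In Sections 4 and 5, the two models are admissible and equivalent, and their curves are not both straight. The absolute slope of an aperiodic curve is not constant. We can therefore order the models so that
$$
\text{some point of } C \text{ has a larger absolute slope than some point of }\tilde C. \tag{6}
$$
If the curves are translates of each other, both orders satisfy (6).

### 4.1. Growth of the ratios

A ratio of characteristic functions can grow very fast, so $a$ and $b$ need not have inverse Fourier transforms a priori. We show that (6) forces polynomial growth.

**Lemma 1.** *For an admissible design and $\lambda>0$, let*
$$
Q_\lambda(s)=\int_{|t|\le\lambda|s|}|\varphi(s,t)|^2\,dt .
$$
*Then $Q_\lambda$ is bounded. If $|dx/dy|<\lambda$ at some point of the curve, then $\liminf_{|s|\to\infty}Q_\lambda(s)>0$.*

*Proof.* Let $\tau$ be the unit tangent. Take a smooth cutoff $\zeta(\tau)\in[0,1]$ that equals $1$ near the horizontal directions and vanishes unless $|\tau_1|-\lambda|\tau_2|\ge1/2$. Split $\mu$ into $\zeta\mu$ and $(1-\zeta)\mu$.

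For $|t|\le\lambda|s|$, the derivative $s\tau_1+t\tau_2$ of the phase has modulus at least $|s|/2$ on the support of $\zeta$. By condition 3 of Assumption 1, the function $\zeta p/(s\tau_1+t\tau_2)$ has supremum and total variation $O(1/|s|)$. Integration by parts shows that $\zeta\mu$ contributes $O(1/|s|)$ to $\varphi(s,t)$.

On the support of $1-\zeta$, $|\tau_2|$ is bounded below. Hence the projection of $e^{isx}(1-\zeta)\mu$ to the $y$-axis has a density bounded in $L^\infty$ and in $L^1$, uniformly in $s$. Plancherel's theorem now gives the upper bound.

For the lower bound, use (2) to choose a branch $h_1$ and a compact interval of nonspecial heights on which $|h_1'|<\lambda$ and $h_1'\ne h_j'$ for $j\neq1$. Let $\psi\ge0$ be a nonzero test function supported there, and write
$$
\psi(y)e^{-ish_1(y)}=\int k_s(t)e^{ity}\,dt .
$$
By the Riemann–Lebesgue lemma,
$$
\int k_s(t)\varphi(s,t)\,dt=\sum_j\int\psi\rho_j\,e^{is(h_j-h_1)}\,dy\longrightarrow\int\psi\rho_1\,dy>0 .
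$$
For $|t|>\lambda|s|$, two integrations by parts give $k_s(t)=O(t^{-2})$, so this range contributes $o(1)$. The norm $\|k_s\|_2$ does not depend on $s$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.** *Under (6), the functions $a$ and $b$ have polynomial growth.*

*Proof.* By (6), there are $\lambda,\tilde\lambda>0$ with $\lambda\tilde\lambda<1$ such that $|dx/dy|<\lambda$ somewhere on $C$ and $|dy/dx|<\tilde\lambda$ somewhere on $\tilde C$. Let $M_a(R)=\max_{|s|\le R}|a(s)|$, and define $M_b$ likewise.

Take squared moduli in (3) and integrate over $|t|\le\lambda|s|$. The lower bound of Lemma 1 for $\mu$ and the upper bound for $\tilde\mu$ give $|a(s)|\le cM_b(\lambda|s|)$ for large $|s|$. Since $M_b\ge1$, this holds for all $s$ after enlarging $c$. The same argument applies with the axes and the designs exchanged. Therefore
$$
M_a(R)\le c\,M_b(\lambda R)\le c^2M_a(\lambda\tilde\lambda R).
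$$
Iterating $O(\log R)$ times proves the claim. ∎

Let $A,B,f$ now denote the real tempered distributions with Fourier transforms $a$, $b$ and $a\varphi=b\tilde\varphi$. For a test function $\psi$, Fubini's theorem gives
$$
\langle f,\psi\rangle=\int\langle A,\psi(x+\cdot\,,y)\rangle\,d\mu=\int\langle B,\psi(x,y+\cdot\,)\rangle\,d\tilde\mu .
$$
Write the branches of $\tilde C$ as $y=g_k(x)$, carrying the measures $\sigma_k(x)\,dx$. Then
$$
f=\sum_j\rho_j(y)\,A(x-h_j(y))=\sum_k\sigma_k(x)\,B(y-g_k(x)). \tag{7}
$$
The first formula holds away from the special heights of $C$, and the second away from the special abscissas of $\tilde C$.

**Note 4.** Since $a$ is continuous and of polynomial growth, $A*\psi$ tends to zero at infinity for every test function $\psi$. Also, $\langle A,e^{-\delta u^2}\rangle\to a(0)=1$ as $\delta\downarrow0$. Hence, if $A$ is a locally integrable function of one sign, it is a probability density. The same holds for $B$.

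### 4.2. Singularities of $A$ and $B$

Call two sets $S,\tilde S\subset\mathbb R$ *matched* if they have the following properties.

- For each $u\in S$, every arc of $C$ has a subarc that is mapped into $\tilde C$ by a translation $(u,-v)$ with $v\in\tilde S$.
- For each $v\in\tilde S$, every arc of $\tilde C$ has a subarc that is mapped into $C$ by a translation $(-u,v)$ with $u\in S$.

**Lemma 3.** *Matched sets are either both empty, or $S=\{u\}$, $\tilde S=\{v\}$ and $C+(u,0)=\tilde C+(0,v)$.*

*Proof.* If one set is nonempty, so is the other, and the curves have arcs that are translates of each other. They are not both straight, so both are aperiodic.

If $u\ne u'$ lie in $S$, applying the definition twice gives an arc of $C$ with two different translates inside $\tilde C$. This contradicts aperiodicity. So $S=\{u\}$, and likewise $\tilde S=\{v\}$. The curves $C+(u,0)$ and $\tilde C+(0,v)$ then have the same closure. By condition 2 of Assumption 1, a curve consists of those points of its closure that are interior to an arc in the closure. Hence the two curves are equal. ∎

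**Lemma 4.** *The singular supports of $A$ and $B$ are matched.*

*Proof.* We use two standard facts about wave front sets [13, §§8.1–8.2]. The wave front set of a sum lies in the union of those of its terms. The distribution $\rho_j(y)A(x-h_j(y))$ is singular exactly where $x-h_j(y)\in\operatorname{sing\,supp}A$, and its wave front set consists of normals to the level curves of $x-h_j(y)$.

Let $u\in\operatorname{sing\,supp}A$, and take an arc of $C$. Using (2), shrink it so that it lies in one branch, avoids the special heights, and is nowhere parallel to another branch at the same height. Shrink it further so that its translate $\gamma$ by $(u,0)$ avoids the special abscissas of $\tilde C$.

At each point of $\gamma$, exactly one term of the first sum in (7) is singular in a direction normal to $\gamma$. Hence $f$ is singular in that direction, and so is some term of the second sum. That is, for some $k$,
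$$
y-g_k(x)\in\operatorname{sing\,supp}B,\qquad g_k'(x)\text{ is the slope of }\gamma\text{ at }(x,y).
$$
These conditions are closed and there are finitely many $k$, so one $k$ works on a subarc. On that subarc, $y-g_k(x)$ is a constant $v\in\operatorname{sing\,supp}B$. This is the first property of matched sets, and the second is symmetric. ∎

After shifting the models, we may assume that $A$ and $B$ are smooth outside the origin, and that $C=\tilde C$ if either of them is singular.

**Lemma 5.** *Suppose that $C=\tilde C$ and that $A,B$ are supported at the origin. Then they have the same order $n$, and*
$$
p/\tilde p=c\,|dx/dy|^{n}
$$
*outside a finite subset of $C$, with $c>0$. If $n=0$, the models coincide.*

*Proof.* We have $P(\partial_x)\mu=\tilde P(\partial_y)\tilde\mu$ for polynomials with $P(0)=\tilde P(0)=1$. Near a simple point with oblique tangent, let $r$ be the signed distance to $C$, and let $(N_1,N_2)$ be the unit normal. Then $\mu=p\,\delta(r)$, and $\partial_x^n\mu$ equals $N_1^np\,\delta^{(n)}(r)$ plus terms with lower derivatives of $\delta$. The corresponding term of $\partial_y^n\tilde\mu$ is $N_2^n\tilde p\,\delta^{(n)}(r)$. Comparing the highest derivatives proves the first claim. If $n=0$, then $a=b=1$. ∎

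### 4.3. Curves with an axis-parallel tangent

**Lemma 6.** *If $C$ has a horizontal tangent or $\tilde C$ has a vertical tangent, the models coincide up to a shift.*

*Proof.* We begin with an observation. Let $T\neq0$ be a measure with finite support, and suppose that $T*A$ has finite support. Near an atom $x_1$ of $T$, the distribution $T*A$ is a nonzero multiple of $A(\cdot-x_1)$ plus a smooth function. Hence $A=A_0+A_1$, where $A_0$ is supported at the origin and $A_1$ is smooth. The function $T*A_1$ is smooth and has finite support, so it vanishes. The Fourier transform of $A_1$ is continuous, and that of $T$ has isolated zeros. Thus $A_1=0$, and $A$ is supported at the origin. The same observation applies to $B$.

By symmetry, assume that $C$ has a horizontal tangent $y=y_0$, chosen not to be an asymptote. The density $\rho_j$ of a branch ending at the point of tangency tends to infinity there. So there are nonspecial heights $y_n\to y_0$ with $W_n=\sum_j\rho_j(y_n)\to\infty$. Along a subsequence, the same branches are defined at every $y_n$, and
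$$
h_j(y_n)\to x_j\in\mathbb R,\qquad \rho_j(y_n)/W_n\to\pi_j .
$$
Put $T=\sum_j\pi_j\delta_{x_j}$, which is a probability measure.

Let $x$ be a nonspecial abscissa of $\tilde C$, different from all $x_j$, with $(x,y_0)\notin\tilde C$. This excludes finitely many values. For large $n$, all terms in (7) are smooth near $(x,y_n)$, and the second sum stays bounded. Dividing by $W_n$ gives $(T*A)(x)=0$. By the observation, $A$ is supported at the origin. In particular it is singular, so $C=\tilde C$.

Now $f$ vanishes outside the closure of $C$. For a nonspecial abscissa $x$ of a point of $C$, the convolution of $B$ with $\sum_k\sigma_k(x)\delta_{g_k(x)}$ therefore has finite support. So $B$ is also supported at the origin, and Lemma 5 applies. Near the horizontal tangent, $p/\tilde p$ is bounded while $|dx/dy|$ is not. Hence $n=0$. ∎

## 5. Solution of the functional equation

By Lemma 6, we may assume that $C$ has no horizontal tangent and $\tilde C$ has no vertical tangent. Since the curves are connected, they are graphs $x=h(y)$, $y\in J$, and $y=g(x)$, $x\in I$, over open intervals. Equation (7) becomes
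$$
f=\rho(y)A(x-h(y))\ \text{ on }\mathbb R\times J,\qquad f=\sigma(x)B(y-g(x))\ \text{ on }I\times\mathbb R, \tag{8}
$$
with $\rho,\sigma$ smooth and positive. Moreover, $f$ vanishes outside $\bar I\times\bar J$.

### 5.1. Local form of the solutions

Let $\mathcal U$, $\mathcal V$ and $\Omega$ be the open sets on which $A$, $B$ and $f$, respectively, are smooth and nonzero. By (8),
$$
\Omega=\{y\in J,\ x-h(y)\in\mathcal U\}=\{x\in I,\ y-g(x)\in\mathcal V\}. \tag{9}
$$
Thus the components of the three sets correspond to each other. Put
$$
S=\operatorname{sing\,supp}A\cup\partial\mathcal U,\qquad \tilde S=\operatorname{sing\,supp}B\cup\partial\mathcal V .
$$

**Lemma 7.** *The sets $S$ and $\tilde S$ are matched.*

*Proof.* Let $u\in\partial\mathcal U$. Then $C+(u,0)\subset\partial\Omega$, and all but finitely many points of this curve have $x\in I$. At these points, $y-g(x)\in\partial\mathcal V$ by (9). Since $\partial\mathcal V$ contains no interval, $y-g(x)$ is locally constant along the curve. The argument for $\partial\mathcal V$ is symmetric, and Lemma 4 covers the singular supports. ∎

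By Lemma 3, each component of $\mathcal U$ or $\mathcal V$ is a half-line or the whole line.

**Lemma 8.** *On corresponding components, put $F=\log|A|$ and $G=\log|B|$. One of the following holds.*

1. *$F''\equiv G''\equiv0$, and $f=c\,e^{\alpha x+\beta y}$.*
2. *$F''(u)=\gamma e^{ku}$ and $G''(v)=\tilde\gamma e^{lv}$, where $\gamma\tilde\gamma\ne0$ and $k,l\in\mathbb R$.*
3. *$|F''|=w^{-2}$ and $A=c\,e^{\alpha_0u}w(u)^\nu$, where $\nu\ne0$ and $w$ is a positive solution of $w''=\omega w$ with $\omega\ge0$. The function $B$ has the same form with the same $\nu$. Moreover, $|f|=e^{\alpha x+\beta y}K^\nu$ with $K$ as in (4), and $\xi$ is an exponential exactly when $\omega>0$.*

*Proof.* Write $u=x-h(y)$ and $v=y-g(x)$. Applying $\partial_x\partial_y$ to $\log|f|$ gives
$$
F''(u)\,h'(y)=G''(v)\,g'(x). \tag{10}
$$
The functions $h',g'$ have finitely many zeros. So if one of $F'',G''$ vanishes identically, both do, and case 1 holds.

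Otherwise, consider the open set where the two sides of (10) are nonzero. Take logarithms of absolute values, apply $\partial_x\partial_y$ again, and divide by (10). This gives
$$
\frac{(\log|F''|)''(u)}{F''(u)}=\frac{(\log|G''|)''(v)}{G''(v)} . \tag{11}
$$
The Jacobian of $(x,y)\mapsto(u,v)$ is $1-g'(x)h'(y)$. It cannot vanish on a rectangle, since both curves would then be straight. Hence both sides of (11) are locally constant. Every $u$ with $F''(u)\ne0$ occurs in (11).

On a component of $\{F''\ne0\}$, put $w=|F''|^{-1/2}$. Constancy of the left side of (11) means that $ww''-w'^2$ is constant. Differentiating shows that $w''=\omega w$ for a constant $\omega$. So $w$ is bounded on bounded intervals, and $F''$ cannot tend to zero at a finite point. Therefore $F''$ has no zeros on the component of $\mathcal U$, and the same holds for $G''$. Both sides of (11) thus equal one constant $\theta$. Since $w$ is positive on an unbounded interval, $\omega\ge0$.

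If $\theta=0$, case 2 holds. If $\theta\neq0$, then $F''=\nu(\log w)''$ with $\nu=-2/\theta$. Hence
$$
A=c\,e^{\alpha_0u}w^\nu,\qquad B=\tilde c\,e^{\beta_0v}\tilde w^\nu,\qquad \tilde w''=\tilde\omega\tilde w .
$$
By (8), the function $Z=(|f|e^{-\alpha_0x-\beta_0y})^{1/\nu}$ satisfies $Z_{xx}=\omega Z$ and $Z_{yy}=\tilde\omega Z$. It is therefore a linear combination of products of solutions of the two ordinary differential equations. Then $K=e^{\sqrt\omega x+\sqrt{\tilde\omega}y}Z$ has the form (4). ∎

### 5.2. The curves are not translates of each other

By Lemmas 3 and 7, $S$ and $\tilde S$ are empty. So $A$ and $B$ are smooth and have no zeros. By Note 4 they are probability densities, and by (9) we have $I=J=\mathbb R$. We go through the cases of Lemma 8.

Case 1 is impossible, since an exponential is not integrable on $\mathbb R$.

In case 2, if $k=l=0$, then (10) makes both curves straight. If $k=0\ne l$, then (10), with $y$ fixed and $h'(y)\ne0$, shows that $e^{-lg}$ has a nonzero constant derivative on $\mathbb R$. This is impossible for a positive function. The case $l=0\ne k$ is symmetric. Hence $kl\ne0$, and for suitable $\alpha,\beta$ the function $K=\alpha x+\beta y-\log f$ is annihilated by $\partial_x(\partial_x-k)$ and by $\partial_y(\partial_y-l)$. So $f$ has type G.

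In case 3, $w$ is positive on $\mathbb R$ and $(\log w)''\ne0$. Thus $\omega>0$, and $w$ is a combination of $e^{\pm\sqrt\omega u}$ with positive coefficients. The same holds for $\tilde w$. Integrability gives $\nu<0$, so $f$ has type L.

In both types, $A$ and $B$ are translates of the densities defined in Section 2.3. Shifting the models gives case 2 of Theorem 1.

### 5.3. The curves are translates of each other

Shift the models so that $C=\tilde C$. This curve is aperiodic and has no axis-parallel tangent, and $h=g^{-1}$. Fix $x_0\in I$ with $g''(x_0)\ne0$. Regard $p,\tilde p$ as functions of $x$, and define $\nu_0$ by
$$
\nu_0+1=\frac{(\log(p/\tilde p))'(x_0)}{(\log|g'|)'(x_0)} . \tag{12}
$$
Exchanging the models changes the sign of (12). Both orders satisfy (6), so we may assume that $\nu_0\ge-1$. By Lemmas 3 and 7 and aperiodicity, $S,\tilde S\subset\{0\}$.

If $\Omega$ is empty, then $A$ and $B$ are supported at the origin. Lemma 5 gives $\nu_0+1=-n$. Hence $n=0$, and the models coincide. From now on, let $\Omega$ be nonempty.

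*Step 1: an equation for $A$ at the origin.* On $I\times J$, (8) gives
$$
f_y+h'f_x=(\rho'/\rho)f,\qquad f_x+g'f_y=(\sigma'/\sigma)f
$$
in the sense of distributions. Therefore
$$
(1-g'h')f_x=(\sigma'/\sigma-g'\rho'/\rho)f .
$$
As a distribution in $x$, $f$ depends smoothly on $y$. So we may put $y=g(x_0)$ and $x=x_0+u$. The coefficient on the left is then $-u\,(\log|g'|)'(x_0)+O(u^2)$. Since $\rho(g(x))/\sigma(x)=p/(\tilde p|g'|)$, the coefficient on the right equals $-\nu_0(\log|g'|)'(x_0)$ at $u=0$. Thus $uA'=(\nu_0+u\,r(u))A$ near the origin, with $r$ smooth. Equivalently,
$$
A=R\,H,\qquad uH'=\nu_0H, \tag{13}
$$
where $R$ is smooth and positive and $H$ is a distribution.

*Step 2: the form of $A$ away from the origin.* Every component of $\mathcal U$ has $0$ in its closure. Suppose that $F''$ had a finite nonzero limit $L$ at $0$ on one of them. Letting $(x,y)$ approach $C$ in (10) would show that $L/g'(x)^2$ is the limit of $G''$ at $0$, for every $x\in I$. Then $C$ would be straight.

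So on each component, either case 1 of Lemma 8 holds, or case 3 holds with $w(0)=0$. In case 3, $K$ vanishes on $C$. Put $\nu=0$ in case 1. In both cases $uA'/A\to\nu$ as $u\to0$, so $\nu=\nu_0$ by (13).

*Step 3: $A$ vanishes on one side of the origin.* Suppose that $\mathcal U$ contains both half-lines.

If $\nu_0=0$, then $A=c_\pm e^{\alpha_\pm u}$ on the two sides. By (13), $\alpha_+=\alpha_-=R'(0)/R(0)$. This contradicts the decay at infinity in Note 4.

If $\nu_0\ne0$, then $\mathcal U=\mathcal V=\mathbb R\setminus\{0\}$, and (9) gives $I=J=\mathbb R$. The equation $K=0$ on $C$ then defines a fractional linear map of $\xi(\mathbb R)$ onto $\eta(\mathbb R)$. Each of these sets is $\mathbb R$ or $(0,\infty)$. They must be the same set, because a fractional linear map is a bijection of the projective line. The map is affine in the first case and has the form $z\mapsto cz^{\pm1}$ in the second. Either way $C$ is straight, a contradiction.

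*Step 4: there is no term supported at the origin.* If $\nu_0=-1$, then $uH$ is constant by (13). This is impossible, since $H$ is zero on one side of the origin and nonzero on the other. Hence $\nu_0>-1$.

On the nonzero side, $H=c|u|^{\nu_0}$. This function, extended by zero, is locally integrable and solves $uH'=\nu_0H$. The remainder of $H$ is supported at the origin and solves the same equation. It vanishes, because $u\,\delta^{(n+1)}=-(n+1)\delta^{(n)}$ and $\nu_0>-1$.

Thus $A$ is a locally integrable function of one sign, and by (8) so is $B$. By Note 4, they are probability densities. By (9), $\Omega$ is a corner region with edge $C$. The density $f$ has type E if $\nu_0=0$ and type P otherwise. The relations between the errors follow from the definition of $a,b$ in (3). This completes the proof of Theorem 1. ∎

## 6. Algebraic curves and examples

*Proof of Corollary 1.* The edge of a corner region has no axis-parallel tangent. Its projections to the axes satisfy $I+U=I$ and $J+V=J$, so both of its ends go to infinity. In types L and G, each curve is a graph over a whole axis, given by a fractional linear relation between $e^{kx}$ and $e^{ly}$. It has no axis-parallel tangent unless it is an axis-parallel line, which is not admissible. This proves cases 1 and 2.

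Each density $A$ in Table 1 is at least $e^{-c|u|}$ in one tail, for some $c$, and the same is true of $B$. An error with such a component cannot have all exponential moments. This proves case 3. ∎

*Proof of Corollary 2.* In types P, L and G, the curve is a graph $y=g(x)$ for which $\eta(g(x))$ is a fractional linear function of $\xi(x)$. If $\xi=e^{kx}$, then $g'$ is a rational function of $e^{kx}$, and hence a periodic meromorphic function. Such a function is algebraic only if it is constant. So $C$ would be straight. The same argument, with the axes exchanged, applies if $\eta$ is an exponential.

This leaves type E, and type P with $K=c_0+c_1x+c_2y+c_3xy$ and $c_3\ne0$. In both, the two designs lie on the same curve after shifting. ∎

**Note 5.** In types E and P, the position of the curve is indeed lost. If the errors are centered, the two curves are $\Gamma+(m_A,0)$ and $\Gamma+(0,m_B)$ up to a common translation, where $m_A,m_B\ne0$ are the means of $A,B$. These curves differ by aperiodicity.

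**Example 2.** Let $g$ be any smooth decreasing function on $\mathbb R$ with $g''>0$, and let $\alpha=-g'(0)$. Then $e^{-\alpha x-y}$ is integrable over $\{y>g(x)\}$, and normalizing it gives a density of type E. So type E contains an arbitrary function, and no list with finitely many parameters can describe the exceptions.

**Example 3.** Take $f\propto(xy-1)^\nu e^{-x-y}$ on $\{x>0,\ xy>1\}$, with $\nu>-1$. Both designs lie on $xy=1$. Their abscissas have the generalized inverse Gaussian densities proportional to
$$
x^{-\nu-2}e^{-x-1/x}\qquad\text{and}\qquad x^{\nu}e^{-x-1/x}.
$$
The transferred errors are gamma with shape $\nu+1$. The resulting identity for the first coordinate is the classical convolution identity used by Letac and Seshadri [12].

**Example 4.** The density $f=\exp(x+2y-e^y-e^{x+y})$ has type G. Its curves are the line $y=-x$ and the graph $y=-\log(1+e^x)$. So a line with a non-Gaussian design can be confused with a curved graph, and straight curves must be excluded from Corollary 2.

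## 7. Conclusions

For smooth connected plane curves and designs satisfying Assumption 1, and independent errors satisfying Assumption 2, we have listed all equivalent pairs of models whose curves are not both straight. In each pair that differs by more than a shift, one error component is moved from the horizontal to the vertical direction. A nonlinear algebraic curve in this class always has an identifiable shape. Ellipses, parabolas and the figure-eight curve have an axis-parallel tangent, so they are identifiable together with their designs and error distributions.

The results concern identifiability only, and give neither an estimator nor a rate of convergence. Rough designs, disconnected curves and hypersurfaces in higher dimensions remain to be classified.
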